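# Smoothing Can Accelerate the Quadratic Penalty Method for Degenerate Convex Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the smoothing used in the quadratic penalty method of Huang, Yang and Teo can make the method converge faster. We consider a concave matrix constraint with a locally Lipschitz derivative and a nonempty bounded feasible set, and a locally Lipschitz objective with a quadratic minorant. The error of global solutions of the penalty problems is estimated in terms of the penalty parameter $r$ and the smoothing parameter $\epsilon$. Under a Hölder error bound with exponent $\theta<1$, a suitable $\epsilon$ improves the known order $r^{-\theta/(2-\theta)}$ by a power of $r$. For linear matrix inequalities of singularity degree one, the order $r^{-1/3}$ becomes $r^{-2/5}$. In this setting, the objective error improves on every convex semialgebraic program that has no Lagrange multiplier. For linear programs over the semidefinite cone, our estimate is the exact worst case in both parameters, and it depends on a primal and a dual singularity degree. We also find the exact worst-case replacement for the convergence condition $r\epsilon^2\to0$. Examples show that concavity of the constraint cannot be dropped.

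**Key words:** Semidefinite program, penalty method, smoothing method, singularity degree, error bound, convergence rate.

## 1 Introduction

Many semidefinite programs arising in combinatorial optimization and matrix completion have no strictly feasible point (see [6] and the references therein). Such programs need not have Lagrange multipliers, and the distance to the feasible set may be a fractional power of the constraint violation (see [16, 15, 13]). Penalty methods still apply (see, e.g., [12]), but they are slow. Under an error bound with exponent $\theta$, the quadratic penalty with parameter $r$ has error $O(r^{-\theta/(2-\theta)})$. A general form of this estimate is given in [4, Section 2].

Huang, Yang and Teo [7] smoothed the quadratic penalty for nonlinear semidefinite programs in order to make Newton's method applicable. They proved convergence when the smoothing parameter satisfies $r\epsilon^2\to0$. Related two-parameter penalties were studied in [1, 2], and tight bounds for the softplus penalty under Slater's condition were obtained in [9]. The analyses in [7, 9] treat smoothing as a source of additional error. We ask whether it can instead *reduce* the order of the error, and by how much. To our knowledge, this has not been considered before.

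Let $S_m$ be the space of real symmetric $m\times m$ matrices, with the trace inner product and the Frobenius norm. We write $A_-=(|A|-A)/2$, and $A|W$ for the compression of $A$ to a subspace $W$. The letters $c,c'$ denote positive constants which may change from line to line. They depend on the problem, but never on $r$ or $\epsilon$.

We study the program
$$\text{(SDP)}\qquad \min f(x)\quad\text{s.t. } x\in R^n,\quad g(x)\succeq0,$$
with feasible set $X_0$, and the penalty problems of [7],
$$(PP_r^\epsilon)\qquad \min\ f(x)+rP_\epsilon(g(x)),\qquad P_\epsilon(G)=\big\|\sqrt{G^2+\epsilon^2I}-G\big\|^2 .$$
The choice $\epsilon=0$ gives the unsmoothed penalty $P_0(G)=4\|G_-\|^2$. By a solution we always mean a global minimizer. Except in Section 5.2, we make the following assumptions.

**(A1)** The map $g:R^n\to S_m$ is concave with respect to $\preceq$, its derivative is locally Lipschitz, and $X_0$ is nonempty and bounded.

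**(A2)** The function $f$ is locally Lipschitz and $f(x)\ge-c(1+\|x\|^2)$. It need not be convex.

Define the violation, the perturbation function and the error by
$$\nu(x)=\max\{0,-\lambda_{\min}(g(x))\},\qquad v(u)=\min\{f(x):\nu(x)\le u\},$$
$$E(x)=|f(x)-v(0)|+\operatorname{dist}(x,X_0).$$
An *error bound with exponent $\theta$* means that $\operatorname{dist}(x,X_0)\le c\,\nu(x)^\theta$ on each bounded set.

Our estimates involve an integer $k\ge1$, which bounds a dual singularity degree and is specified in Section 2. The value $k=m+1$ is always allowed. For $0<\theta<1$, put
$$a=\min\big\{r^{-\theta/(2-\theta)},\,(r\epsilon)^{-\theta/(1-\theta)}\big\},\qquad b=\epsilon\,(1+r\epsilon)^{1-2^{-k}},\qquad \gamma=\frac1{2^k-1}.\tag{1}$$
For $\epsilon=0$, the second term in $a$ is read as $+\infty$.

We prove that, under an error bound with exponent $\theta$, solutions of $(PP_r^\epsilon)$ satisfy $E\le c(a+b)$ when $r$ is large and $b$ is small. Balancing the two terms gives
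$$E=O(r^{-1/N}),\qquad N=1+\Big(\frac1\theta-1\Big)\big(2-2^{-k}\big)<\frac2\theta-1.\tag{2}$$
Without smoothing, the last number takes the place of $N$. For linear semidefinite programs, $a+b$ is the exact worst-case order, and $r\epsilon^{2+\gamma}\to0$ is the exact worst-case condition for convergence among schedules with $\epsilon\to0$.

The reason for the gain is visible in the constraint $\begin{pmatrix}1&x\\x&0\end{pmatrix}\succeq0$, whose small eigenvalue is about $-x^2$. The unsmoothed penalty is about $4rx^4$. For $x^2\ll\epsilon\ll1$, the smoothed penalty is about a constant plus $2r\epsilon x^2$. It thus contains a term which is *linear* in the violation. We show that this happens in general, up to a controlled displacement of $x$.

The paper is arranged as follows. Section 2 relates the penalty function to facial reduction. In Section 3, we identify the linear term. Convergence and its rate are treated in Section 4. Section 5 shows that the results are sharp, and Section 6 contains concluding remarks.

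## 2 Some Basic Properties of the Smoothed Penalty

In this section, we prepare four lemmas. Let
$$\phi(t)=\big(\sqrt{t^2+1}-t\big)^2,\qquad\Psi(G)=\operatorname{trace}\phi(G),$$
so that $P_\epsilon(G)=\epsilon^2\Psi(G/\epsilon)$ for $\epsilon>0$. With $\sigma=t/\sqrt{t^2+1}$, we have
$$\phi'(t)=-\frac{2\phi(t)}{\sqrt{t^2+1}}<0,\qquad\phi''(t)=2(1-\sigma)^2(2+\sigma)\in(0,8).$$
Moreover, $\phi(t)\ge4t^2$ for $t\le0$, and $0<\phi(t)\le1/(4t^2)$ for $t>0$. The gradient of $P_\epsilon$ is $8$-Lipschitz for every $\epsilon\ge0$, so it is fair to compare different values of $\epsilon$ at the same $r$.

**Lemma 2.1.**

(i) $\Psi$ is convex and differentiable, with gradient $\phi'(G)$.

(ii) If $G\preceq H$, then $\Psi(G)\ge\Psi(H)$. Also, $\Psi(G)\ge\Psi(G|W)$ for every subspace $W$.

(iii) $\Psi(G)\ge4\|G_-\|^2$.

(iv) If $G\succeq-KI$ and $\sigma\ge0$, then $\Psi(G-\sigma I)\le\Psi(G)+m|\phi'(-K)|\sigma+4m\sigma^2$.

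**Proof.** Part (i) is standard for spectral functions (see [8]). Since $\phi$ is positive and decreasing, (ii) follows from the monotonicity and interlacing of eigenvalues. Parts (iii) and (iv) follow from the scalar properties above, applied to each eigenvalue. □

Next we recall facial reduction [3, 6].

**Definition 2.1.** Let $M$ be a subspace of $S_m$. A *reduction sequence* for $M$ consists of matrices $Z_1,\dots,Z_h\in M^\perp$ and subspaces $R^m=W_0\supseteq\dots\supseteq W_h$ such that:

- $Z_j|W_{j-1}$ is positive semidefinite with kernel $W_j$, for $j=1,\dots,h$;
- $M$ contains a positive semidefinite matrix with range $W_h$.

The least possible $h$ is the *singularity degree* $\operatorname{sd}(M)$.

Such a sequence always exists, and $\operatorname{sd}(M)\le m$. If $\operatorname{sd}(M)\le1$, then $M$ and $M^\perp$ contain positive semidefinite matrices with complementary ranges, and conversely. Hence
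$$\operatorname{sd}(M)\le1\iff\operatorname{sd}(M^\perp)\le1.\tag{3}$$

Fix $x_0\in X_0$, and let
$$\hat g(x)=g(x_0)+Dg(x_0)(x-x_0),\qquad L=\operatorname{span}\{\hat g(x):x\in R^n\}.$$
By concavity, $g(x)\preceq\hat g(x)\in L$. If $g$ is affine and $\operatorname{sd}(L)\le d$, then Sturm's theorem [16] gives an error bound with exponent $2^{-d}$. (His theorem is stated in matrix space. It transfers to $x$ because the linear part of $g$ is injective when $X_0$ is bounded.)

The cost of smoothing is governed by the dual degree $h=\operatorname{sd}(L^\perp)$. From now on, $k$ is any fixed integer such that
$$k\ge\max\{h,1\}\ \text{ if $g$ is affine},\qquad k\ge h+1\ \text{ otherwise}.$$
Fix a reduction sequence $Z_1,\dots,Z_h\in L$ for $L^\perp$, and put
$$W=W_h,\qquad L_W=\{Z|W:Z\in L\}.$$
Unless stated otherwise, block matrices refer to $R^m=W^\perp\oplus W$. Blocks of size zero are omitted. In particular, if $W=\{0\}$, the number $\kappa$ below is zero.

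**Lemma 2.2.** We have $\|C\|\le c\|C_-\|$ for $C\in L_W$. The function $\Psi$ attains its minimum $\kappa$ over $L_W$ at some $C_*$. The matrix $Y_*=-\phi'(C_*)$ is positive definite and orthogonal to $L_W$, and
$$\Psi(S)\ge\kappa-\langle Y_*,S\rangle\tag{4}$$
for every symmetric matrix $S$ on $W$.

**Proof.** By Definition 2.1, some positive definite $Y$ on $W$ is orthogonal to $L_W$. For $C\in L_W$, this gives $\langle Y,C+C_-\rangle=\langle Y,C_-\rangle$. Since $C+C_-\succeq0$, the first assertion follows. By Lemma 2.1(iii), $\Psi$ is therefore coercive on $L_W$. At a minimizer, its gradient $-Y_*$ is orthogonal to $L_W$, and $Y_*\succ0$ because $\phi'<0$. Finally, (4) is the gradient inequality at $C_*$, since $\langle Y_*,C_*\rangle=0$. □

By Lemma 2.1(ii) and $g\preceq\hat g$, the *excess*
$$\Delta_\epsilon(x)=P_\epsilon(g(x))-\kappa\epsilon^2$$
is nonnegative. Problem $(PP_r^\epsilon)$ is equivalent to minimizing $f+r\Delta_\epsilon$.

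The next lemma shows that a multiple of $g$ can nearly reproduce any element of $L_W$ while being large on $W^\perp$. Adding large multiples of the matrices of a reduction sequence is a known device in the study of weak infeasibility [11, 10], and the resulting repeated squaring is studied in [14]. We need a quantitative version for concave $g$.

**Lemma 2.3.** Let $K\ge1$. There is a constant $c$ with the following property. For every $C\in L_W$ with $\|C\|\le K$ and every $\delta\in(0,1]$, there exist $z\in R^n$ and $\lambda$ such that $\|z-x_0\|\le1$, $0<\lambda\le c\,\delta^{-1/\gamma}$ and
$$\lambda g(z)\succeq\Lambda:=\operatorname{diag}\big(K\delta^{-1}I,\ C-(h+1)\delta I\big).$$

**Proof.** For $j=h,h-1,\dots,0$, we construct $T_j\in L$ such that
$$T_j|W_j\succeq\big(\Lambda+(j+1)\delta I\big)|W_j,\qquad\|T_j\|\le c\,\delta^{1-2^{h-j}}.\tag{5}$$
For $j=h$, choose $T_h\in L$ with $T_h|W=C$ and $\|T_h\|\le c$.

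Suppose that $T_j$ is given, with $j\ge1$. Split $W_{j-1}=V\oplus W_j$ orthogonally, and write
$$H=(T_j-\Lambda-j\delta I)|W_{j-1}$$
in the corresponding blocks. By (5), $H_{22}\succeq\delta I$. Since $V\subseteq W^\perp$, the matrix $\Lambda$ acts on $V$ as a scalar. Hence
$$\|H_{12}\|\le\|T_j\|,\qquad\|H_{11}\|\le\|T_j\|+c/\delta .$$
The matrix $Z_j|W_{j-1}$ is positive definite on $V$ and has kernel $W_j$. By the Schur complement criterion, $H+\tau Z_j|W_{j-1}\succeq0$ for $\tau=c(1+\|T_j\|^2)/\delta$, with $c$ large enough. Thus $T_{j-1}=T_j+\tau Z_j$ satisfies (5) with $j-1$ in place of $j$.

We obtain $T_0\succeq\Lambda+\delta I$. Write $T_0=\zeta_0g(x_0)+Dg(x_0)\zeta$, where $|\zeta_0|$ and $\|\zeta\|$ are at most $R=c\,\delta^{1-2^h}$, and $R\ge1$. For $\lambda\ge R$ and $z=x_0+\zeta/\lambda$, we have $\|z-x_0\|\le1$ and
$$\lambda\hat g(z)=T_0+(\lambda-\zeta_0)g(x_0)\succeq\Lambda+\delta I.$$
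If $g$ is affine, take $\lambda=R$. Otherwise, choose $\ell\ge1$ such that $g(z)\succeq\hat g(z)-\ell\|z-x_0\|^2I$ on the unit ball about $x_0$, and take $\lambda=\ell R^2/\delta$. Then $\lambda g(z)\succeq\lambda\hat g(z)-\delta I\succeq\Lambda$ and $\lambda\le c\,\delta^{1-2^{h+1}}$. In both cases, $\lambda\le c\,\delta^{1-2^k}=c\,\delta^{-1/\gamma}$. □

The last lemma describes matrices at which $\Psi$ is almost minimal. It is essential that the bound is linear in $s$.

**Lemma 2.4.** There is $K\ge1$ with the following property. If $G\preceq Z\in L$ and $s=\Psi(G)-\kappa\le1$, then $C=Z|W$ satisfies $\|C\|\le K$ and
$$G\succeq\operatorname{diag}(-KI,\ C-KsI).$$

**Proof.** Let $\mu=\sqrt{\kappa+1}$. By Lemma 2.1(iii), $G+\mu I\succ0$. Put
$$S=G_{22}-G_{12}^T(G_{11}+\mu I)^{-1}G_{12}.$$
Then $G\succeq\operatorname{diag}(-\mu I,S)$ and $S\preceq G_{22}\preceq C$.

Furthermore, $(S+\mu I)^{-1}=(G+\mu I)^{-1}|W$. By interlacing, the $i$th smallest eigenvalue of $S$ is at least the $i$th smallest eigenvalue of $G$. Hence $S\succ-\mu I$ and $\Psi(S)\le\Psi(G)$. Using (4) and $\langle Y_*,C\rangle=0$, we get
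$$\kappa+s\ge\Psi(S)\ge\kappa+\langle Y_*,C-S\rangle .$$
Since $C-S\succeq0$, it follows that $C-S\preceq sI/\lambda_{\min}(Y_*)$. Finally, $C\succeq S\succ-\mu I$, so $\|C\|$ is bounded by Lemma 2.2. □

## 3 The Linear Term of the Smoothed Penalty

In this section, we show that the excess and the function $\epsilon\nu+\nu^2$ bound each other, after a small displacement and up to a small additive term.

**Theorem 3.1.** Let $X\subset R^n$ be bounded. There are constants $c$ and $t_0\in(0,1]$ with the following property. For $x\in X$ and $0<\epsilon\le t\le t_0$, there exist points $y,y'$ within distance $ct$ of $x$ such that
$$\Delta_\epsilon(y)\le c\big(\epsilon\nu(x)+\nu(x)^2+\epsilon^2(\epsilon/t)^\gamma\big),\tag{6}$$
$$\epsilon\nu(y')+\nu(y')^2\le c\big(\Delta_\epsilon(x)+\epsilon^2(\epsilon/t)^\gamma\big).\tag{7}$$

**Proof.** Enlarge the constant $K$ of Lemma 2.4 so that $K\ge\|C_*\|$, and put $\delta=(\epsilon/t)^\gamma$. The number $\lambda$ given by Lemma 2.3 then satisfies $\lambda\epsilon\le ct$. Choose $t_0$ so that this is at most $1$.

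*Proof of (6).* Apply Lemma 2.3 to $C_*$. The eigenvalues of $\Lambda$ are bounded below independently of $\delta$. By Lemma 2.1(iv),
$$\Psi(\Lambda)\le m\delta^2/4+\Psi\big(C_*-(h+1)\delta I\big)\le\kappa+c\delta .$$
Let $y=(1-\lambda\epsilon)x+\lambda\epsilon z$ and $\sigma=\nu(x)/\epsilon$. Then $\|y-x\|\le ct$, and concavity gives $g(y)/\epsilon\succeq\Lambda-\sigma I$. By Lemma 2.1(ii) and (iv),
$$\Psi(g(y)/\epsilon)\le\kappa+c(\delta+\sigma+\sigma^2).$$
Multiplying by $\epsilon^2$, we obtain (6).

*Proof of (7).* Put $s=\Delta_\epsilon(x)/\epsilon^2$. If $s\ge1$, then $\epsilon^2\le\Delta_\epsilon(x)$ and
$$4\nu(x)^2\le\epsilon^2(\kappa+s)\le(\kappa+1)\Delta_\epsilon(x).$$
So we may take $y'=x$.

Let $s<1$. Apply Lemma 2.4 to $G=g(x)/\epsilon$ and $Z=\hat g(x)/\epsilon$, and then apply Lemma 2.3 to $-C$, where $C=Z|W$. Adding the two inequalities cancels $C$ and gives
$$G+\lambda g(z)\succeq-c(s+\delta)I.$$
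Let $y'=(x+\lambda\epsilon z)/(1+\lambda\epsilon)$. Then $\|y'-x\|\le ct$ and
$$g(y')\succeq\frac{\epsilon}{1+\lambda\epsilon}\big(G+\lambda g(z)\big).$$
Hence $\nu(y')\le c\,\epsilon(s+\delta)$. Since $s+\delta\le2$, this implies (7). □

## 4 Convergence Analysis of Optimal Values and Optimal Solutions

In this section, we apply Theorem 3.1 to the solutions of $(PP_r^\epsilon)$.

### 4.1 Convergence

The function $\nu$ is convex, and its zero set is nonempty and bounded. Hence $\nu(x)\ge c'\|x\|-c$. Let $\bar x$ solve (SDP), and note that $P_\epsilon(g(\bar x))\le m\epsilon^2$. Any point $x$ which is no worse than $\bar x$ for $(PP_r^\epsilon)$ satisfies
$$4r\nu(x)^2\le v(0)+mr\epsilon^2+c(1+\|x\|^2).$$
Thus there is $r_0\ge1$ such that, for $r\ge r_0$ and $0\le\epsilon\le1$, solutions of $(PP_r^\epsilon)$ exist, lie in one bounded set, and satisfy
$$\nu(x)^2\le c(\epsilon^2+1/r).\tag{8}$$

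Let $X$ be a ball containing this set and $\{x:\nu(x)\le1\}$, and take $t_0$ from Theorem 3.1. We call $(r,\epsilon)$ *admissible* if $r\ge r_0$, $\epsilon\ge0$ and $b\le t_0$. Put
$$p(u)=r(\epsilon u+u^2).$$

**Lemma 4.1.** Let $(r,\epsilon)$ be admissible, and let $x$ solve $(PP_r^\epsilon)$. Then
$$f(x)+r\Delta_\epsilon(x)\le v(u)+c\,p(u)+cb,\qquad0\le u\le1,\tag{9}$$
and there is a point $y'$ such that
$$\|y'-x\|\le cb,\qquad p(\nu(y'))\le c\big(r\Delta_\epsilon(x)+b\big).\tag{10}$$

**Proof.** For $\epsilon=0$, both assertions follow from $4\nu^2\le\Delta_0\le4m\nu^2$. For $\epsilon>0$, we use Theorem 3.1 with $t=b\ge\epsilon$. Note that
$$r\epsilon^2(\epsilon/b)^\gamma=r\epsilon^2(1+r\epsilon)^{-2^{-k}}\le b.$$
So (7) gives (10). Next, apply (6) to a point at which $v(u)$ is attained. The resulting $y$ satisfies $f(y)\le v(u)+cb$ and $r\Delta_\epsilon(y)\le c(p(u)+b)$. Comparing $x$ with $y$ gives (9). □

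Our first consequence weakens the condition $r\epsilon_r^2\to0$ of [7] in the present setting. No error bound is needed.

**Theorem 4.1.** Suppose that $r\epsilon_r^{2+\gamma}\to0$ as $r\to+\infty$. Let $x_r$ solve $(PP_r^{\epsilon_r})$, with optimal value $v_2(r,\epsilon_r)$. Then every limit point of $\{x_r\}$ solves (SDP), and
$$v_2(r,\epsilon_r)-\kappa r\epsilon_r^2\to v(0).$$

**Proof.** Since $1-2^{-k}=1/(1+\gamma)$, we have $b\le\epsilon_r+(r\epsilon_r^{2+\gamma})^{1/(1+\gamma)}\to0$. By (8), every limit point is feasible, and so $\liminf f(x_r)\ge v(0)$. By (9) with $u=0$,
$$f(x_r)\le f(x_r)+r\Delta_{\epsilon_r}(x_r)\le v(0)+cb.$$
The middle term equals $v_2(r,\epsilon_r)-\kappa r\epsilon_r^2$, and both assertions follow. □

### 4.2 Rate of Convergence

We now prove the main estimate.

**Theorem 4.2.** Let $0<\theta<1$, let $(r,\epsilon)$ be admissible, and let $x$ solve $(PP_r^\epsilon)$. Define $a$ and $b$ by (1).

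(i) If an error bound with exponent $\theta$ holds, then $E(x)\le c(a+b)$.

(ii) If $v(0)-v(u)\le c\,u^\theta$ on $[0,1]$, then $|f(x)-v(0)|\le c(a+b)$.

(iii) If $v(0)-v(u)\ge c'u^\theta$ on $[0,1]$, then $v(0)-f(x)\ge c'a-cb$, with new constants.

**Proof.** (i) and (ii). By (9) with $u=0$,
$$f(x)-v(0)\le cb,\qquad r\Delta_\epsilon(x)\le v(0)-f(x)+cb.\tag{11}$$
Put $e=\operatorname{dist}(x,X_0)$ in case (i), and $e=\max\{0,v(0)-f(x)\}$ in case (ii). In both cases $v(0)-f(x)\le ce$, so it suffices to prove that $e\le c(a+b)$.

Take $y'$ as in (10), and let $u=\nu(y')$. By (10) and (11), $p(u)\le c(e+b)$. We also have
$$e\le c(u^\theta+b).$$
In case (i), this is the error bound at $y'$. In case (ii), it follows from $f(x)\ge f(y')-cb\ge v(u)-cb$. Here $u$ lies in a fixed bounded interval, to which the hypothesis extends with a larger constant.

If $u^\theta\le b$, we are done. Otherwise $p(u)\le c\,u^\theta$, so that
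$$r\epsilon\,u^{1-\theta}\le c,\qquad r\,u^{2-\theta}\le c.$$
These inequalities give $u^\theta\le ca$, and hence $e\le c(a+b)$.

(iii) Take $u=\tau a^{1/\theta}$, where $0<\tau\le1$. The definition of $a$ gives $u\le1$ and $p(u)\le2\tau a$. By (9),
$$f(x)\le v(0)-(c'\tau^\theta-2c\tau)a+cb.$$
The bracket is positive for a small fixed $\tau$. □

**Corollary 4.1.** Define $N$ by (2), and let
$$\epsilon_r=r^{-1+(1/\theta-1)/N}.\tag{12}$$
Solutions $x_r$ of $(PP_r^{\epsilon_r})$ satisfy $E(x_r)=O(r^{-1/N})$ in case (i) of Theorem 4.2, and $|f(x_r)-v(0)|=O(r^{-1/N})$ in case (ii).

In particular, if $g$ is affine and $\operatorname{sd}(L)\le1$, then $\epsilon_r=r^{-3/5}$ gives $E(x_r)=O(r^{-2/5})$.

**Proof.** For (12), we have $a\le r^{-1/N}$ and $b\le2r^{-1/N}$. In the special case, we may take $\theta=1/2$ by Sturm's theorem and $k=1$ by (3). □

Corollary 4.1 improves an upper bound. The next result shows that the error itself is improved. By a Lagrange multiplier we mean a matrix $\Omega\succeq0$ with $\inf_x[f(x)-\langle\Omega,g(x)\rangle]=v(0)$.

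**Corollary 4.2.** Suppose that $f$ is convex, $f$ and $g$ are semialgebraic, and (SDP) has no Lagrange multiplier. Then there is $\theta\in(0,1)$ such that the objective error of the unsmoothed method has exact order $r^{-\theta/(2-\theta)}$, whereas the choice (12) gives the strictly smaller order $O(r^{-1/N})$.

**Proof.** The function $w(u)=v(0)-v(u)$ is concave, nondecreasing and semialgebraic. By compactness, it tends to zero as $u\to0^+$.

Suppose that $w(u)=O(u)$. By concavity, $w(u)\le\lambda u$ for some $\lambda$ and all $u\ge0$. Hence $\min(f+\lambda\nu)=v(0)$. Since
$$\nu(x)=\max\{-\langle Y,g(x)\rangle:Y\succeq0,\ \operatorname{trace}Y\le1\},$$
the minimax theorem yields a Lagrange multiplier, a contradiction.

A semialgebraic function of one variable which does not vanish identically near $0^+$ is asymptotic there to a nonzero multiple of a power (see [5]). Therefore $c'u^\theta\le w(u)\le c\,u^\theta$ on $[0,1]$ for some $\theta\in(0,1)$. Now apply Theorem 4.2(ii) and (iii) with $\epsilon=0$, and then Corollary 4.1. □

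**Remark 4.1.** No exterior penalty of the same smoothness achieves this gain. Let $\Pi\ge0$ vanish on the positive semidefinite cone and have an $8r$-Lipschitz gradient, where $r\ge1$. Then $\Pi(G)\le4r\|G_-\|^2$, so a minimizer $x$ of $f+\Pi\circ g$ satisfies $f(x)\le v(u)+4mru^2$ for all $u\ge0$. Under the hypothesis of Theorem 4.2(iii), taking for $u$ a small multiple of $r^{-1/(2-\theta)}$ gives $v(0)-f(x)\ge c'r^{-\theta/(2-\theta)}$.

## 5 Sharpness of the Results

In this section, we give matching lower bounds and examine the role of concavity.

### 5.1 Linear Semidefinite Programs

In view of (3), the following theorem covers all relevant pairs of positive degrees.

**Theorem 5.1.** Let $d=k=1$, or let $d,k\ge2$, and put $\theta=2^{-d}$. There is a linear semidefinite program satisfying (A1), with $\operatorname{sd}(L)\le d$ and $\operatorname{sd}(L^\perp)\le k$, for which the following statements hold.

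(i) For all admissible $(r,\epsilon)$ with $r$ sufficiently large, every solution $x$ of $(PP_r^\epsilon)$ satisfies
$$c'(a+b)\le E(x)\le c(a+b).$$

(ii) Let $\epsilon_r\to0$, and let $x_r$ solve $(PP_r^{\epsilon_r})$. Then $E(x_r)\to0$ if and only if $r\epsilon_r^{2+\gamma}\to0$.

**Proof.** Let $x=(\xi_1,\dots,\xi_{k+1},\eta_1,\dots,\eta_d)$, put $\eta_0=0$, and let $f(x)=\xi_1-\eta_d$. Let $g(x)$ be block diagonal with the blocks
$$M_j=\begin{pmatrix}\xi_j&\xi_{j+1}\\\xi_{j+1}&0\end{pmatrix}\quad(1\le j\le k),\qquad Q_i=\begin{pmatrix}1&\eta_i\\\eta_i&\eta_{i-1}\end{pmatrix}\quad(1\le i\le d),$$
and the three scalar blocks $\xi_{k+1}$, $-2\xi_{k+1}$ and $1-\xi_1$. The chain $Q_i$ is a variant of the classical example for error bounds in [16].

A point is feasible exactly when $0\le\xi_1\le1$ and its other coordinates vanish. Hence $v(0)=0$ and $|\xi_1|\le E(x)$. Taking $\xi=0$ and $\eta_i=u^{2^{-i}}$ shows that
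$$v(u)\le-u^\theta.\tag{13}$$

*Step 1. The degrees.* Let $W$ be spanned by the second coordinates of $M_1,\dots,M_k,Q_1$ and by the coordinates of the scalar blocks $\xi_{k+1}$ and $-2\xi_{k+1}$. Let $Y_1$ be diagonal, with entry $2$ at the block $\xi_{k+1}$, entry $1$ at the other coordinates of $W$, and $0$ elsewhere. Then $Y_1\in L^\perp$.

Let $Z_1$ be the value of $g$ at the feasible point with $\xi_1=1/2$. If $k\ge2$, put
$$Z_2=\frac{\partial g}{\partial\xi_2}+\sum_{i=1}^d\frac{\partial g}{\partial\eta_i},\qquad Z_j=\frac{\partial g}{\partial\xi_j}\quad(3\le j\le k).$$
The successive compressions are diagonal and nonnegative. The matrix $Z_1$ removes the first coordinates of $M_1,Q_1,\dots,Q_d$ and the block $1-\xi_1$. The matrix $Z_2$ removes the first coordinate of $M_2$ and the second coordinates of $Q_2,\dots,Q_d$. For $j\ge3$, the matrix $Z_j$ removes the first coordinate of $M_j$. What remains is $W$, the range of $Y_1$. Thus $\operatorname{sd}(L^\perp)\le k$.

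If $d\ge2$, let $Y_2$ and $Y_i$ $(3\le i\le d)$ represent, respectively, the functionals
$$\sum_{j=2}^k\big[(M_j)_{11}-(M_{j-1})_{12}\big]+(Q_2)_{22}-(Q_1)_{12},\qquad(Q_i)_{22}-(Q_{i-1})_{12}.$$
These vanish on $L$. In the same way, $Y_1,\dots,Y_d$ form a reduction sequence for $L$ which ends at the range of $Z_1$. Thus $\operatorname{sd}(L)\le d$.

*Step 2. A lower bound for the excess.* We claim that, for all $x$ and all $\epsilon>0$,
$$\Delta_\epsilon(x)\ge c'\,\epsilon^{2+\gamma}\big(\epsilon+E(x)\big)^{-\gamma}.\tag{14}$$
Let $\chi(\tau)=\phi(\tau)+\phi(-2\tau)$. This function is convex and coercive, and $\chi'(0)=2$, so $\chi(0)>\min\chi$. From the form of $L_W$, we have $\kappa=k+1+\min\chi$.

Put $s=\Delta_\epsilon(x)/\epsilon^2$ and $\tau_j=\xi_j/\epsilon$. Each of $M_1,\dots,M_k,Q_1$ has a zero diagonal entry, so by Lemma 2.1(ii) it contributes at least $1$ to $\Psi(g(x)/\epsilon)$. The block $1-\xi_1$ contributes a positive amount. Consequently, $s>0$ and
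$$\Psi(M_j/\epsilon)\le1+s\quad(1\le j\le k),\qquad\chi(\tau_{k+1})\le\min\chi+s.$$
It suffices to prove (14) when $s$ is below a small fixed constant. We may then assume that $s\le\phi(1)<1$ and $|\tau_{k+1}|\ge c'$.

The eigenvalues $-\alpha\le0\le\beta$ of $M_j/\epsilon$ satisfy $\alpha\beta=\tau_{j+1}^2$ and $\beta-\alpha=\tau_j$. Since $\phi(-\alpha)\ge1+2\alpha$, we have $2\alpha+\phi(\beta)\le s$. Hence $\beta\ge1$ and $\alpha\le s/2\le\beta/2$. It follows that $\beta\le2\tau_j$ and
$$\tau_{j+1}^2\le s\,\tau_j,\qquad j=1,\dots,k.$$
Successively, $\tau_k\ge c's^{-1}$, $\tau_{k-1}\ge c's^{-3}$, and finally $\tau_1\ge c's^{-(2^k-1)}$. Since $\tau_1\le E(x)/\epsilon$, this proves (14).

*Step 3. Proof of (i).* The upper bound follows from Sturm's theorem and Theorem 4.2(i). Write $E=E(x)$. By (13) and Theorem 4.2(iii),
$$E\ge c'a-cb.\tag{15}$$
This settles the case $\epsilon=0$. For $\epsilon>0$, (11) and (14) give
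$$r\epsilon^{2+\gamma}\le c(E+b)(E+\epsilon)^\gamma.$$
If $r\epsilon\ge1$, then $b^{1+\gamma}\le2r\epsilon^{2+\gamma}$. So either $E\ge b$, or the last display gives $b\le c(E+\epsilon)$. If $r\epsilon<1$, then $b\le2\epsilon$. Thus, in all cases,
$$b\le c_1(E+\epsilon)$$
for a constant $c_1$.

If $\epsilon\le b/(2c_1)$, then $b\le2c_1E$, and (15) gives $a\le cE$. Otherwise, the definition of $b$ shows that $r\epsilon\le c$. Then $b\le c/r$ and $a\ge c'r^{-\theta/(2-\theta)}$, so (15) gives $E\ge c'(a+b)$ for large $r$.

*Step 4. Proof of (ii).* Sufficiency follows from Theorem 4.1. For necessity, we may assume that $0<\epsilon_r\le t_0$. Apply (6) at the feasible point $0$ with $t=t_0$, and compare $x_r$ with the resulting point. This gives
$$f(x_r)+r\Delta_{\epsilon_r}(x_r)\le c+c\,r\epsilon_r^{2+\gamma}.$$
Combining this with (14) and the boundedness of $\{x_r\}$, we obtain
$$r\epsilon_r^{2+\gamma}\Big[c'\big(\epsilon_r+E(x_r)\big)^{-\gamma}-c\Big]\le c.$$
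If $E(x_r)\to0$, the bracket tends to $+\infty$, and so $r\epsilon_r^{2+\gamma}\to0$. □

**Corollary 5.1.** Let $d,k$ be as in Theorem 5.1. Consider the linear semidefinite programs satisfying (A1), $\operatorname{sd}(L)\le d$ and $\operatorname{sd}(L^\perp)\le k$. The best order of $E$ that a schedule $\epsilon_r\to0$ can guarantee on this class is
$$r^{-1/N},\qquad N=1+(2^d-1)(2-2^{-k}).$$
Without smoothing, the worst-case order is $r^{-1/(2^{d+1}-1)}$.

**Proof.** The order $r^{-1/N}$ is achieved by Corollary 4.1. On the program of Theorem 5.1, a schedule with $E\to0$ is eventually admissible by part (ii), so part (i) applies. If $\epsilon$ is at most the value (12), then $a\ge r^{-1/N}$. Otherwise $b\ge r^{-1/N}$. The last assertion is the case $\epsilon=0$ of Theorems 4.2(i) and 5.1(i). □

**Remark 5.1.** For $\theta=2^{-d}$, the schedule (12) satisfies $r\epsilon_r^2=r^{((2^d-1)2^{-k}-1)/N}$. If $d>k$, this tends to $+\infty$. The optimal schedule then lies outside the range allowed in [7].

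### 5.2 Nonconcave Constraints

The following two examples satisfy all our assumptions except the concavity of $g$. The first shows that smoothing need not accelerate the method.

**Example 5.1.** Let $f(x)=x$ and $g(x)=x^3(1-x)$, with $x\in R$. Then $X_0=[0,1]$, and an error bound holds with $\theta=1/3$. The corresponding unsmoothed order is $r^{-1/5}$. We show that no choice of $\epsilon_r$ gives solutions $x_r=o(r^{-1/5})$.

Put $x=r^{-1/5}\xi$ and $\epsilon_r=r^{-3/5}K_r$. The penalty problem becomes
$$\min\ \xi+P_{K_r}\big(\xi^3(1-r^{-1/5}\xi)\big).$$
Suppose that it has solutions $\xi_r\to0$. If $K_r\to K<\infty$ along a subsequence, then $0$ minimizes $\xi+P_K(\xi^3)$. This is impossible, since the derivative at $0$ equals $1$. If $K_r\to\infty$, then $P_{K_r}(t)=K_r^2-2K_rt+O(1)$ for bounded $t$. Hence $\xi=1$ is eventually better than $\xi_r$, again a contradiction.

The second example shows that the condition of [7] cannot be weakened in the generality of that paper.

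**Example 5.2.** Let $f(x)=\beta x$ with $\beta>0$, and let $g(x)=x^2(x-1)(3-x)$. Then $X_0=\{0\}\cup[1,3]$, and the solution is $0$. Suppose that $0<\epsilon\le1$ and $r\epsilon^2\ge3\beta$. On $[-1/2,1/2]$, the penalty function is at least $r\epsilon^2-\beta/2$. At $x=2$, it is at most $2\beta+r\epsilon^4/64$, which is smaller. Thus any schedule with $\epsilon_r\to0$ and $\limsup r\epsilon_r^2>0$ fails for sufficiently small $\beta$.

## 6 Conclusions

Under (A1) and (A2), the smoothed quadratic penalty was shown to behave like $r\epsilon\nu+r\nu^2$, up to a constant and an error of order $b$. As a result, a suitable smoothing parameter improves the rate that follows from any Hölder error bound with exponent below one. It also improves the actual objective error on convex semialgebraic programs without Lagrange multipliers. For linear semidefinite programs, the exact worst-case error, the best schedule and the threshold for convergence were determined.

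We have not shown that the extra unit in $k$ is necessary for nonaffine $g$. It also remains open whether the best rate can be attained by a rule that does not know $\theta$ and $k$.
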